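# The BMO radius of a weak minimum in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak sufficiency theorems compare a control only with controls uniformly close to it. We study how far the comparison extends when competitors are close in $L^1$ and their deviation has mean oscillation (BMO seminorm) at most $r$. For data growing in the control at an exponential rate below $1/r$, a relaxed Weierstrass condition, the Legendre–Clebsch condition and a positive second variation give quadratic growth on this set. Measurable controls and mixed and isoperimetric constraints are allowed. For normal polynomial problems with one control and no mixed constraints, the relaxed condition, tested at each instant, gives the exact radius of a piecewise continuous control with positive second variation. For measurable controls this test fails. In a polynomial example, all piecewise constant members of a family of weak minima have radius $1/\sqrt{12}$, whereas the radius of a generic measurable member tends to zero as one coefficient grows.

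**Keywords:** optimal control; weak minima; Weierstrass condition; bounded mean oscillation; measurable optimal controls

**Mathematics Subject Classification:** 49K15, 42B35

## 1. Introduction

This article examines how much the neighbourhood in the weak sufficiency theorem of Sánchez Licea [11, Theorem 2.2] can be enlarged. That theorem concerns Lagrange problems with mixed and isoperimetric constraints. It gives quadratic growth around a measurable control $u_0$ among controls uniformly close to $u_0$. We allow $u-u_0$ to be arbitrarily large on small sets, provided that its mean oscillation is at most $r$. The supremum of the values of $r$ for which quadratic growth persists is called the *BMO radius*.

The radius is governed by a pointwise inequality. If $g(s)$ is the Weierstrass excess at distance $s$ from the reference control, we ask that
$$g(s)\ge \delta s^2+r\Phi'(s)-\Phi(s)\qquad(s\ge0),$$
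where $\delta>0$, $\Phi$ vanishes near $0$, and $\Phi'$ is convex. The strengthened Legendre condition implies this for small $r$ when $g$ grows at most exponentially. In turn, the inequality implies the Weierstrass condition on $[0,2r]$.

Theorem 2.1 shows that this condition, imposed uniformly on finitely many time intervals, can replace the Weierstrass hypotheses of [11] for data of exponential rate below $1/r$. Theorem 2.2 is a converse for normal problems without mixed constraints. For polynomial data, a positive second variation and one piecewise continuous control, it determines the radius exactly. For instance, the weak minimum $x=0$ of $\int_0^1(\dot x^2+\dot x^3)dt$ has radius $1/3$.

The theory of [11] treats measurable and continuous controls alike. Theorem 2.3 shows that the sharp theory must distinguish them. In a problem modelled on [11, Example 2.4], two weak minima can have the same collection of instantaneous excess functions and very different radii. Proposition 2.4 gives three further limits. No weaker local, scale invariant seminorm can replace BMO. Growth faster than exponential cannot be allowed. Finally, the Weierstrass hypothesis must be pointwise, since the integrated hypothesis of [11] is compatible with radius zero.

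Conditions for uniform neighbourhoods and for bounded needle variations are developed in [1, 10], and [3] treats a prescribed pointwise radius. The closest work on BMO neighbourhoods is that of Firoozye [4] and Kristensen and Taheri [9], continued in [2, 13]. These papers treat multiple integrals without control constraints, assuming polynomial growth or a uniform bound on the competitors. They prove that a uniformly positive second variation gives minimality in some sufficiently small BMO ball. We treat only one independent variable. To our knowledge, the exact radius had not been determined even in that case.

Several of our tools are borrowed. The indirect sufficiency argument comes from Hestenes [5], and we follow its form in [11]. Sharp use of the rising sun lemma for mean oscillation goes back to Klemes [7], and the inequality $\|w\|_2^2\le2\|w\|_{\rm BMO}\|w\|_1$ behind Lemma 3.1 belongs to the family studied in [15]. Sharp bounds for autonomous integrals on BMO balls, including the role of logarithmic extremals, were obtained by Bellman functions in [6, 12]. The constants $3$ and $12$ in our examples are those of [12]. Lemma 4.1 adapts the homogenization of Stolyarov and Zatitskiy [14]. Our contribution is the pointwise condition, its necessity and sufficiency for control problems, and the different behaviour of measurable controls.

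Section 2 contains the definitions, results and examples. Theorems 2.1 and 2.2 are proved in Sections 3 and 4, each after the auxiliary results it needs. Section 5 contains the counterexamples.

## 2. The problem and the main results

Let $T=[t_0,t_1]$. A *process* $z=(x,u)$ consists of an absolutely continuous $x\colon T\to\mathbf R^n$ and a function $u\in L^\infty(T;\mathbf R^m)$. Problem (P) is to minimize $I(z)=\int_TL(t,x,u)dt$ over the *admissible* processes, namely those satisfying
$$\begin{cases}\dot x=f(t,x,u)\ \text{a.e.},\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\\ I_\gamma(z)\le0\ \ (1\le\gamma\le K_0),\qquad I_\gamma(z)=0\ \ (K_0<\gamma\le K),\\ (t,x(t),u(t))\in\mathcal A\ \text{a.e.}\end{cases}$$
Here $I_\gamma(z)=\int_TL_\gamma(t,x,u)dt$, and $\mathcal A$ is defined by finitely many conditions $\varphi_\alpha\le0$ $(\alpha\in R)$ and $\varphi_\alpha=0$ $(\alpha\in S)$.

The data $L,L_\gamma,f,\varphi$ are measurable in $t$ and $C^2$ in $(x,u)$. On bounded sets, they and their first two derivatives in $(x,u)$ are bounded, and are continuous in $(x,u)$ uniformly with respect to $t$. We write $*$ for transposition, $s_+=\max\{s,0\}$ and $\|x\|=\sup_T|x|$.

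Fix an admissible $z_0=(x_0,u_0)$ and put $\tilde x_0(t)=(t,x_0(t),u_0(t))$. We use the following notions.

• Given an absolutely continuous $\rho$, a bounded measurable $\mu$ and numbers $\lambda_\gamma$, set
$$F=L+\sum\lambda_\gamma L_\gamma+\mu^*\varphi-\rho^*f-\dot\rho^*x.$$
We call $z_0$, with these multipliers, an *extremal* if $F_x(\tilde x_0)=0$ and $F_u(\tilde x_0)=0$ a.e., and the multipliers of the inequality constraints are nonnegative and vanish where those constraints are inactive. Then every admissible $z$ satisfies
$$I(z)-I(z_0)\ge\int_T\{F(t,x,u)-F(\tilde x_0)\}dt.\tag{1}$$
Equality holds if there are no mixed constraints and all $\lambda_\gamma I_\gamma(z)$ vanish.

• The *excess function* and the *second variation* are
$$E(t,x,v)=F(t,x,u_0(t)+v)-F(t,x,u_0(t))-F_u(t,x,u_0(t))v,$$
$$J''(y,v)=\int_T\{y^*F_{xx}(\tilde x_0)y+2y^*F_{xu}(\tilde x_0)v+v^*F_{uu}(\tilde x_0)v\}dt.$$

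• The *critical cone* $\mathcal Y$ consists of the pairs $(y,v)$ with $v\in L^2$, $\dot y=f_x(\tilde x_0)y+f_u(\tilde x_0)v$ and $y(t_0)=y(t_1)=0$ that satisfy the linearizations of the equality constraints and of the active inequality constraints.

• In the absence of mixed constraints, $z_0$ is *normal* if the linearized system with $y(t_0)=0$ can give arbitrary simultaneous values to $y(t_1)$ and to the first variations of those $I_\gamma$ that vanish at $z_0$.

• For $\kappa>0$, condition $(G_\kappa)$ means that, for some $C,\epsilon_0>0$, the second derivatives of the data are bounded by $Ce^{\kappa|u|}$ when $|x-x_0(t)|\le\epsilon_0$. Polynomial data satisfy it for every $\kappa$.

• Let $v_J$ be the mean of $v$ on $J$. The BMO seminorm is
$$[v]=\sup_J\Big(\frac1{|J|}\int_J|v-v_J|^2dt\Big)^{1/2},$$
where $J$ ranges over the bounded subintervals of the domain of $v$. We say that $z_0$ has *quadratic growth at radius* $r>0$ if there are $\theta_1,\theta_2>0$ such that
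$$I(z)\ge I(z_0)+\theta_2\|u-u_0\|_2^2\tag{2}$$
for all admissible $z$ with $\|x-x_0\|+\|u-u_0\|_1<\theta_1$ and $[u-u_0]\le r$. The *BMO radius* $r_*$ is the supremum of these $r$, with $\sup\emptyset=0$. Since $[v]\le\|v\|_\infty$, the inequality $r_*>0$ implies the conclusion of [11, Theorem 2.2].

• Put $k_r(s)=s_+(2r-s)$. Let $\mathcal K_r$ be the cone of functions
$$\psi(s)=\int k_r(s-a)\,d\omega(a)\qquad(s\ge0),$$
where $\omega$ is a nonnegative, locally finite measure on $[0,\infty)$ vanishing near $0$. Thus $\psi=r\Phi'-\Phi$ with $\Phi(s)=\int(s-a)_+^2d\omega(a)$. An *$r$-corrector* is a finite sum of functions $v\mapsto\psi(\ell(v))$, where $\psi\in\mathcal K_r$ and $\ell\colon\mathbf R^m\to[0,\infty)$ is $1$-Lipschitz with $\ell(0)=0$.

• A *profile of rate* $\kappa$ is a continuous function $g$ on $[0,\infty)$ such that $g(s)/s^2$ has a limit at $0$ and $|g(s)|\le Cs^2e^{\kappa s}$. It satisfies $(W_r)$ if
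$$g(s)\ge\delta s^2+\psi(s)\quad(s\ge0)\qquad\text{for some }\delta>0,\ \psi\in\mathcal K_r.$$
Since $k_r$ increases with $r$, this condition passes to smaller radii. We write $\operatorname{rad}g$ for the supremum of the radii for which it holds.

The first theorem requires no continuity of $u_0$, no constraint qualification and no assumption on the sets of active indices.

**Theorem 2.1** *Let $z_0$ be an extremal, assume $(G_\kappa)$, and let $0<r<1/\kappa$. Suppose that:*

(i) *$F_{uu}(\tilde x_0(t))\ge0$ a.e.*

(ii) *$J''(y,v)>0$ for every nonzero $(y,v)\in\mathcal Y$.*

(iii) *There are $\delta,\epsilon>0$, a finite partition of $T$ into intervals $T_j$, and $r$-correctors $\Psi_j$ such that, for a.e. $t\in T_j$,*
$$E(t,x,v)\ge\delta|v|^2+\Psi_j(v)$$
*whenever $|x-x_0(t)|<\epsilon$ and $(t,x,u_0(t)+v)\in\mathcal A$.*

*Then $z_0$ has quadratic growth at radius $r$. Moreover, under $(G_\kappa)$, condition* (iii) *holds for all sufficiently small $r$ if:*

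(iii₀) *There are $\delta,\epsilon>0$ such that, for a.e. $t$, $E(t,x,v)\ge\delta|v|^2$ whenever $|x-x_0(t)|<\epsilon$, $|v|<\epsilon$ and $(t,x,u_0(t)+v)\in\mathcal A$.*

For a unit vector $\zeta$, set $g_{t,\zeta}(s)=E(t,x_0(t),s\zeta)$. We say that the *excess is piecewise continuous* if $T$ can be cut into finitely many intervals on each of which $F_{uu}(t,x_0(t),u_0(t)+v)$ agrees, for a.e. $t$, with a function of $(t,v)$ that is continuous up to the ends. In that case the excess along $x_0$ is computed from these continuous functions, and a cut point is counted once for each side. This property holds if $u_0$ is piecewise continuous and the second derivatives of the data are continuous.

**Theorem 2.2** *Let $z_0$ be a normal extremal of a problem without mixed constraints, and assume $(G_\kappa)$.*

a. *For a.e. $t$ and every unit vector $\zeta$, $\ \min\{r_*,1/\kappa\}\le\operatorname{rad}g_{t,\zeta}$.*

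b. *Suppose that* (ii) *holds and the excess is piecewise continuous. Suppose also that $m=1$, or that for each $t$ some unit vector $\zeta$ satisfies $E(t,x_0(t),v)\ge g_{t,\zeta}(|v|)$ for all $v$. Then*
$$\min\{r_*,1/\kappa\}=\min\Big\{\inf_{t,\zeta}\operatorname{rad}g_{t,\zeta},\ 1/\kappa\Big\}.$$
*For polynomial data this reads $r_*=\inf_{t,\zeta}\operatorname{rad}g_{t,\zeta}$.*

c. *If $g$ is any $C^3$ profile whose third derivative is nonpositive and has polynomial growth, then $(W_r)$ is equivalent to the averaged Legendre condition*
$$\int_0^\infty g''(s)e^{-s/r}ds>0.$$

Piecewise continuity cannot be omitted from (b), and the intervals in (iii) cannot be replaced by measurable sets. To see this, let $N>1$, let $c$ be the affine function with $c(1)=1$ and $c(-1)=N$, and consider the problem
$$\text{minimize }\int_0^1c(u_2)(u_1^2-u_1^4)dt,\qquad \dot x=u_1u_2,\quad x(0)=x(1)=0,\quad u_2^2=1.$$
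Let $\Sigma$ be the space of measurable functions $\sigma\colon[0,1]\to\{-1,1\}$, which is complete in the $L^1$ metric. Put $g(s)=s^2-s^4$ and $g_N=\min\{g,Ng\}$.

**Theorem 2.3** *For every $\sigma\in\Sigma$, the process $x_0=0$, $u_0=(0,\sigma)$ satisfies the hypotheses of* [11, Theorem 2.2]*, and its BMO radius satisfies*
$$0<\operatorname{rad}g_N\le r_*(\sigma)\le1/\sqrt{12}.$$
*If $\sigma$ is piecewise constant, then $r_*(\sigma)=1/\sqrt{12}$. For all $\sigma$ in a dense $G_\delta$ subset of $\Sigma$,*
$$r_*(\sigma)=\operatorname{rad}g_N\le1/\log N.$$
*The scalar problem obtained by fixing $u_2=\sigma(t)$ has the same radius.*

For the last result, let $\chi_J$ be the trapezoidal function equal to $1$ on $J$ and supported on the concentric interval $3J$. A seminorm $\mathcal N$ on the bounded, compactly supported measurable functions on $\mathbf R$ is *local* if $\mathcal N(\chi_J(v-v_J))\le C_0\mathcal N(v)$ for all $v$ and $J$. This is a standard property of $[\,\cdot\,]$.

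**Proposition 2.4** *Consider the zero process of the system $\dot x=u\in\mathbf R$, $x(0)=x(1)=0$.*

a. *Let $\mathcal N$ be a local seminorm invariant under translations and dilations of time. If zero is a local minimum for $L=u^2-u^4$ with respect to $\|x\|+\|u\|_1+\mathcal N(u)$, then $[v]\le C\mathcal N(v)$ for all $v$.*

b. *Let $h\ge0$ be an even $C^2$ function that vanishes on $[-1,1]$ and is not $O(e^{\kappa|u|})$ for any $\kappa$. For $L=u^2-h(u)$, conditions* (i), (ii) *and* (iii₀) *hold, but $r_*=0$.*

c. *For $L=L_1=x^2-(|u|-1)_+^3$ and the constraint $I_1\le0$, the hypotheses of* [11, Theorem 2.2] *and every $(G_\kappa)$ hold, but $r_*=0$.*

**Example 2.5** For the system of Proposition 2.4, let $L=u^2+u^3$. The profiles are $s^2\pm s^3$. The one with the plus sign has infinite radius. For the other, the integral in Theorem 2.2(c) is $2r-6r^2$. Hence $r_*=1/3$. For $L=u^2-u^4$ the integral is $2r-24r^3$, so $r_*=1/\sqrt{12}$. In both problems a needle variation of constant height lowers the cost only when that height exceeds $1$. Such variations give only the bound $r_*\le1/2$.

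**Example 2.6** Example 2.4 of [11] has $T=[0,1]$, zero end-points, $f=u_1u_2+x$,
$$L=\sinh(u_1+u_1x^3)+\tfrac12u_1^2\cos2\pi u_2-\cosh x+1,\qquad L_1=\sin u_1-\sinh(u_1+u_1x^3),$$
and constraints $I_1\le0$, $-\sin u_1\le0$, $u_2^2-1=0$. We claim that $x_0=0$, $u_0=(0,\sigma)$ has radius exactly $1$ for every $\sigma\in\Sigma$.

Take $\rho=0$, $\lambda_1=1$ and $\mu=(1,0)$, so that $F=\frac12u_1^2\cos2\pi u_2-\cosh x+1$. Condition (i) holds. On $\mathcal Y$ we have $v_2=0$ and $J''=\int(v_1^2-y^2)=\int\dot y^2$, which gives (ii). Condition $(G_\kappa)$ holds for every $\kappa>1$.

For $r<1$, let $\Psi(v)=k_r(|v_2|-(1-r))$. On $\mathcal A$ we have $|v_2|\in\{0,2\}$, so $\Psi(v)=-\frac14(1-r^2)v_2^2$, while $E=\frac12v_1^2$. Thus (iii) holds and $r_*\ge1$. Conversely, reversing $\sigma$ on a small set where it is constant leaves the cost unchanged and gives $[u-u_0]\le1$. Hence $r_*=1$.

## 3. Proof of Theorem 2.1

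For $0<\beta<1/r$ and $A>0$, define $\Lambda(s)=e^{\beta s}-1-\beta s$ and
$$\Theta_A(s)=\int_A^\infty k_r(s-a)e^{\beta a}da=e^{\beta s}\int_0^{(s-A)_+}b(2r-b)e^{-\beta b}db.\tag{3}$$
Then $\Theta_A\in\mathcal K_r$, and $\Theta_A/\Lambda\to-c_0$ at infinity, where $c_0=2(1-r\beta)/\beta^3>0$. Consequently
$$\Theta_1(s)+\tfrac12c_0\Lambda(s)\le Cs^2\qquad(s\ge0),\tag{4}$$
because the left side is $O(s^2)$ on bounded sets and is negative for large $s$.

We use the rising sun lemma in the following form [7, 8]. If $w\in L^1(J)$ and $w_J\le r$, there are at most countably many disjoint subintervals of $J$, on each of which $w$ has mean $r$, such that $w\le r$ a.e. outside their union.

**Lemma 3.1** *Let $v\in L^\infty(J;\mathbf R^m)$ satisfy $[v]\le r$ and $\int_J|v|\le r|J|$.*

a. *If $a\ge0$ and $\ell\ge0$ is $1$-Lipschitz with $\ell(0)=0$, then $\int_Jk_r(\ell(v)-a)dt\ge0$. Hence $\int_J\Psi(v)dt\ge0$ for every $r$-corrector $\Psi$.*

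b. *We have $\int_J|v|^2\le2r\int_J|v|$ and $\int_J\Lambda(|v|)\le C\int_J|v|^2$, where $C$ depends only on $r$ and $\beta$.*

*Proof.* Put $w=(\ell(v)-a)_+$. The variance of $w$ on an interval is half the mean of $|w(t)-w(t')|^2$, so $[w]\le r$. Also $0\le w\le|v|$, so $w_J\le r$.

The integrand in (a) equals $r^2-(w-r)^2$. Its integral is nonnegative on each interval supplied by the rising sun lemma, and it is nonnegative a.e. outside them. This proves the first assertion of (a), and integration in $a$ gives the second.

For (b), first take $\ell(v)=|v|$ and $a=0$. Then take $\Psi(v)=\Theta_1(|v|)$ and use (4). □

*Proof of Theorem 2.1.* Fix $\beta\in(\kappa,1/r)$. If the conclusion fails, there are admissible $z_q=(x_0+\Delta_q,u_0+w_q)$ such that, with $d_q=\|w_q\|_2$,
$$\|\Delta_q\|+\|w_q\|_1\to0,\qquad[w_q]\le r,\qquad I(z_q)-I(z_0)<d_q^2/q.\tag{5}$$
Uniqueness for the state equation gives $d_q>0$. By Lemma 3.1(b), $d_q\to0$ and $\int_T\Lambda(|w_q|)=O(d_q^2)$.

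By $(G_\kappa)$, the remainder in the first order Taylor expansion of each of $f,L_\gamma,\varphi$ about $\tilde x_0$ is at most
$$C(|\Delta_q|^2+|w_q|^2)e^{\kappa|w_q|}\le C'\big(|\Delta_q|^2+\Lambda(|w_q|)\big).$$
Gronwall's inequality gives $\|\Delta_q\|=O(d_q)$. All these remainders are therefore $O(d_q^2)$ in $L^1$.

Along a subsequence, $w_q/d_q$ converges weakly in $L^2$ to some $v$, and $w_q\to0$ a.e. Then $\Delta_q/d_q$ converges uniformly to the corresponding solution $y$ of the linearized equation, and $y(t_0)=y(t_1)=0$. Divide the expansions of the constraints by $d_q$ and pass to the limit. For a mixed constraint, first integrate over an arbitrary measurable subset of the set where $\varphi_\alpha(\tilde x_0)=0$. This shows that $(y,v)\in\mathcal Y$.

Write the right side of (1) for $z_q$ as $\mathcal B_q+\mathcal E_q$, where $\mathcal E_q=\int_TE(t,x_0+\Delta_q,w_q)dt$ and
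$$\mathcal B_q=\int_T\{F(t,x_0+\Delta_q,u_0)-F(\tilde x_0)+F_u(t,x_0+\Delta_q,u_0)w_q\}dt.$$
Since $z_0$ is an extremal,
$$\mathcal B_q/d_q^2\to\int_T\{\tfrac12y^*F_{xx}(\tilde x_0)y+y^*F_{xu}(\tilde x_0)v\}dt.$$

Define $\hat E_q=E(t,x_0+\Delta_q,w_q)-\Psi_j(w_q)$ on $T_j$. By (iii), $\hat E_q\ge\delta|w_q|^2$ for large $q$. For large $q$, Lemma 3.1 also applies on every $T_j$, so $\mathcal E_q\ge\int_T\hat E_q$.

Let $\Upsilon$ be a measurable set on which $w_q\to0$ uniformly. On $\Upsilon$ the correctors eventually vanish, and
$$\hat E_q=\tfrac12w_q^*F_{uu}(\tilde x_0)w_q+o(1)|w_q|^2$$
uniformly. By (i), the integral of this quadratic form over $\Upsilon$ is weakly lower semicontinuous. By Egorov's theorem, the complement of $\Upsilon$ can be given arbitrarily small measure, and $\hat E_q\ge0$ there. It follows that
$$\liminf_{q\to\infty}\frac{\mathcal E_q}{d_q^2}\ge\max\Big\{\delta,\ \frac12\int_Tv^*F_{uu}(\tilde x_0)v\,dt\Big\}.\tag{6}$$
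Now (1), (5) and (6) give $J''(y,v)\le0$, so $(y,v)=0$ by (ii). Then $\mathcal B_q/d_q^2\to0$, and the same three relations give $\delta\le0$, a contradiction.

Finally, assume (iii₀). By $(G_\kappa)$, $E(t,x,v)\ge-C|v|^2e^{\kappa|v|}$ for all $v$ and all $x$ near $x_0(t)$. Take $\beta=1/(2r)$ and $\psi=r^{-3}e^{-2\beta\epsilon/3}\Theta_{\epsilon/3}$. By (3),
$$\psi(s)=e^{\beta(s-2\epsilon/3)}\int_0^{(s-\epsilon/3)_+/r}b(2-b)e^{-b/2}db.$$
The integral never exceeds $4/3$, and it tends to $-8$ as its upper limit tends to infinity. For small $r$ it is therefore at most $-1$ whenever $s\ge\epsilon/2$. Hence $\psi=0$ on $[0,\epsilon/3]$, $\psi\le2e^{-\beta\epsilon/6}$ everywhere, and $\psi(s)\le-e^{\beta s/3}$ for $s\ge\epsilon$.

For sufficiently small $r$, we obtain $\psi(s)\le\delta s^2/2$ on $[0,\epsilon]$ and $\psi(s)\le-(Ce^{\kappa s}+\delta)s^2$ on $[\epsilon,\infty)$. This is (iii), with constant $\delta/2$ and corrector $\psi(|v|)$. □

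## 4. Proof of Theorem 2.2

We first show that the inequalities of Lemma 3.1(a) are, up to an arbitrarily small change of radius, the only restrictions that a BMO bound places on the distribution of a nonnegative variation.

A *needle* is a bounded measurable function $w\colon\mathbf R\to[0,\infty)$ vanishing outside $[0,1]$. Its seminorm is taken over all intervals of $\mathbf R$. Let $\mathcal M_r$ be the set of nonnegative measures $\nu$ on $(0,\infty)$ with bounded support such that
$$\int s^2d\nu<\infty,\qquad\int k_r(s-a)\,d\nu(s)\ge0\quad(a>0).\tag{7}$$

If $\nu$ satisfies (7) but has unbounded support, its image $\nu^M$ under $s\mapsto\min\{s,M\}$ belongs to $\mathcal M_r$. Indeed, the truncated integrand is nonnegative when $a\ge M-2r$. When $a<M-2r$, truncation does not decrease it, because $k_r$ decreases on $[r,\infty)$. This applies in particular to the measure $e^{-s/r}ds$, for which all the integrals of $k_r(s-a)$ vanish.

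**Lemma 4.1**

a. *A profile $g$ of rate $\kappa<1/r$ satisfies $(W_r)$ if and only if there is $\delta>0$ such that $\int g\,d\nu\ge\delta\int s^2d\nu$ for all $\nu\in\mathcal M_r$.*

b. *Let $g$ be continuous on $[0,\infty)$ and $O(s^2)$ at $0$. If $\int g\,d\nu<0$ for some $\nu\in\mathcal M_r$, then for every $r'>r$ there is a needle $w$ with $[w]<r'$ and $\int g(w)dt<0$.*

*Proof.* (a) Necessity follows from Fubini's theorem. Suppose that the integral inequality holds but $(W_r)$ fails. Fix $\beta\in(\kappa,1/r)$. Let $\psi$ range over the convex cone generated by the functions $k_r(\cdot-a)$, $a>0$, and $\Theta_A$, $A\ge1$.

The functions $(g-\psi)/\Lambda$ extend continuously to the compact interval $[0,\infty]$. None is strictly positive there, since $\Lambda(s)\ge\beta^2s^2/2$ and $(W_r)$ fails. Separating this convex set from the open cone of strictly positive functions gives a probability measure $\pi$ on $[0,\infty]$ such that
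$$\int\frac g\Lambda\,d\pi\le0\le\int\frac\psi\Lambda\,d\pi\qquad\text{for all these }\psi.$$
As $A\to\infty$, the functions $\Theta_A/\Lambda$ converge boundedly to $-c_0\mathbf 1_{\{\infty\}}$. Thus $\pi\{\infty\}=0$.

The measure $\nu=\pi/\Lambda$ on $(0,\infty)$ satisfies (7). Applying the hypothesis to $\nu^M$ and using dominated convergence gives $\int g\,d\nu\ge\delta\int s^2d\nu$. Moreover, the Dirac masses at points of $(0,2r]$ belong to $\mathcal M_r$, so $g/\Lambda$ is positive at $0$. These two facts give $\int(g/\Lambda)d\pi>0$, a contradiction.

(b) For small $\eta>0$, let $\nu_\eta$ be the image of $\nu|_{[\eta,\infty)}$ under $s\mapsto\eta\lfloor s/\eta\rfloor$. It is a finite measure with finite support. Dominated convergence gives $\int g\,d\nu_\eta<0$ for all sufficiently small $\eta$.

Let $j_0\eta$ be the largest atom of $\nu_\eta$. For $1\le j\le j_0$, let $\pi_j$ be the normalized restriction of $\nu_\eta$ to $[j\eta,\infty)$. Condition (7) at $a=j\eta$ and the local Lipschitz continuity of $k_r$ give
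$$\int k_r(s-(j-1)\eta)\,d\pi_j(s)\ge-C\eta.$$
Here and below the constants depend only on $r$ and on a bound for the support of $\nu$.

Partition $(0,1)$ into countably many intervals $Q$, called cells, with $|Q|\le\eta\operatorname{dist}(Q,\{0,1\})$. We construct functions $w_j$ on $(0,1)$ that have distribution $\pi_j$ on every cell. Start with $w_{j_0}\equiv j_0\eta$. Given $w_{j+1}$, place a copy of it, rescaled in time, on the initial fraction $\pi_j((j\eta,\infty))$ of each cell, and set $w_j=j\eta$ on the rest. Finally, let $w_0$ be the extension of $w_1$ by zero to $\mathbf R$.

An interval $J\subset(0,1)$ with an end at $0$ or $1$ consists of whole cells and a remainder of length at most $\eta|J|$. For such an interval,
$$\int_Jk_r(w_j-(j-1)\eta)dt\ge-C_1\eta|J|\qquad(1\le j\le j_0).\tag{8}$$

We prove by downward induction that $[w_j]^2\le r^2+C_1\eta$ for $0\le j\le j_0$. This is clear for $j=j_0$. Let $j<j_0$, and let $J$ be an interval in the domain of $w_j$. If $J$ lies inside one copy of $w_{j+1}$, the induction hypothesis applies.

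Otherwise, every copy that meets $J$ does so in an interval sharing an end with that copy. Outside the copies, $w_j=j\eta$. Summing (8) over the copies gives $\int_Jk_r(w_j-j\eta)dt\ge-C_1\eta|J|$. Since $w_j\ge j\eta$, this says that
$$\frac1{|J|}\int_J(w_j-j\eta-r)^2dt\le r^2+C_1\eta.$$
The variance on $J$ is no larger than the left side, which completes the induction.

For small $\eta$, the needle $w_0$ has $[w_0]<r'$ and $\int g(w_0)dt=\int g\,d\pi_1<0$. □

We record two consequences for a profile $g$ of rate $\kappa$. Suppose that $\operatorname{rad}g<\min\{r',1/\kappa\}$ and $\theta>0$. Apply (a) at an intermediate radius, and then (b) to $g(s)-\theta s^2$. This gives a needle $w$ with
$$[w]<r',\qquad\int g(w)dt<\theta\int w^2dt.\tag{9}$$
Next, if $\kappa r<1$, applying (a) to the truncations of $e^{-s/r}ds$ shows that
$$(W_r)\quad\Longrightarrow\quad\int_0^\infty g(s)e^{-s/r}ds>0.\tag{10}$$

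**Lemma 4.2** *Let $z_0$ be a normal extremal of a problem without mixed constraints, with quadratic growth at radius $r'$ and constant $\theta_2$. Let $w$ be a needle with $[w]<r'$, let $|\zeta|=1$, and let $[\tau_q,\tau_q+h_q]\subset T$ with $0<h_q\to0$. Then*
$$\liminf_{q\to\infty}\int_0^1g_{\tau_q+h_qb,\,\zeta}(w(b))\,db\ge\theta_2\int_0^1w^2db.$$

*Proof.* Put $w_q(t)=w((t-\tau_q)/h_q)\zeta$. For a control $u$, let $\Gamma(u)\in\mathbf R^d$ list $x(t_1)-\xi_1$ and the values of those $I_\gamma$ that vanish at $z_0$, where $x$ is the state starting from $\xi_0$. By normality and density, there are bounded $v_1,\dots,v_d$ that the derivative of $\Gamma$ at $u_0$ maps to the standard basis.

For small $p\in\mathbf R^d$ and large $q$, Gronwall's inequality gives
$$\Gamma_q(p):=\Gamma\Big(u_0+w_q+\sum p_iv_i\Big)=p+O(|p|^2+h_q).$$
For a suitable $C$ and large $q$, the continuous map $p\mapsto p-\Gamma_q(p)$ sends the ball $|p|\le Ch_q$ into itself. By Brouwer's theorem, $\Gamma_q$ has a zero in that ball.

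The resulting process $z_q$ is admissible for large $q$ and gives equality in (1). It satisfies
$$\|x_q-x_0\|+\|u_q-u_0-w_q\|_\infty=O(h_q).$$
In particular $[u_q-u_0]\le[w]+O(h_q)$, so (2) applies to $z_q$ for large $q$.

Since $z_0$ is an extremal, the integrand in (1) is $O(h_q^2)$ outside $[\tau_q,\tau_q+h_q]$. Inside that interval it equals $E(t,x_0(t),w_q(t))+O(h_q)$. Also $\|u_q-u_0\|_2^2=h_q\int w^2+O(h_q^2)$. Dividing (2) by $h_q$ proves the lemma. □

*Proof of Theorem 2.2.* (a) Almost every $\tau$ is a Lebesgue point, for all integers $M$, of the map $t\mapsto E(t,x_0(t),\cdot)$ with values in the separable space $C(\{|v|\le M\})$. Suppose that $\operatorname{rad}g_{\tau,\zeta}<r'<\min\{r_*,1/\kappa\}$ at such an interior point. Let $\theta_2$ be a growth constant at radius $r'$. Lemma 4.2 with $\tau_q=\tau$ gives $\int g_{\tau,\zeta}(w)\ge\theta_2\int w^2$ for every needle with $[w]<r'$. This contradicts (9).

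(b) The same argument now works at every $\tau$, using intervals that shrink to $\tau$ within the relevant piece. This proves that the left side is at most the right side.

Conversely, let $r>0$ be smaller than the right side, and fix $\beta\in(\kappa,1/r)$ and $\tau$. The conditions $(W_r)$ give
$$E(\tau,x_0(\tau),v)\ge\delta|v|^2+\Psi(v).$$
The corrector has the form $\psi_1(v_+)+\psi_2((-v)_+)$ when $m=1$, and $\psi(|v|)$ in the other case. By (4), adding a small multiple of $\Theta_1(|v|)$ to $\Psi$ produces an $r$-corrector $\Psi'$ and a number $\delta'>0$ with
$$E(\tau,x_0(\tau),v)\ge2\delta'\Lambda(|v|)+\Psi'(v).$$
For a.e. $t$ near $\tau$ in the same piece, all $x$ near $x_0(t)$, and all $v$, we have
$$|E(t,x,v)-E(\tau,x_0(\tau),v)|\le\delta'\Lambda(|v|).$$
For large $|v|$ this follows from $\kappa<\beta$. For bounded $v$ it follows from Taylor's formula and the continuity assumptions on $F_{uu}$.

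Compactness of the pieces now gives (iii). Since correctors vanish near $0$, condition (i) also holds. Theorem 2.1 yields $r_*\ge r$.

(c) Necessity follows from (10) and the identity $\int_0^\infty ge^{-s/r}ds=r^2\int_0^\infty g''e^{-s/r}ds$.

For sufficiency, take $\nu\in\mathcal M_r$ and set $G(a)=\int(s-a)_+^2d\nu(s)$. Condition (7) reads $rG'+G\le0$, so $G(a)\le G(0)e^{-a/r}$. Taylor's formula and $g'''\le0$ give
$$\int g\,d\nu=\tfrac12g''(0)G(0)+\tfrac12\int_0^\infty g'''(a)G(a)da\ge\frac{G(0)}{2r}\int_0^\infty g''(a)e^{-a/r}da.$$
Since $G(0)=\int s^2d\nu$, Lemma 4.1(a) applies. □

## 5. Proofs of Theorem 2.3 and Proposition 2.4

*Proof of Theorem 2.3.* Take all multipliers equal to zero. Then $F_{uu}(\tilde x_0)=\operatorname{diag}(2c(\sigma),0)$. Critical directions have $v_2=0$ and $J''=2\int c(\sigma)v_1^2$. On $\mathcal A$ we have $E\ge\frac34|v|^2$ when $|v|<\frac12$. There are no inequality or isoperimetric constraints, so the hypotheses of [11, Theorem 2.2] hold.

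Suppose that $z$ is admissible, $[u-u_0]\le r<1$ and $\|u-u_0\|_1\le r$. Apply Lemma 3.1(a) with $\ell(v)=|v_2|$ and $a=0$. Since $|u_2-\sigma|\in\{0,2\}$ and $k_r(2)<0$, we get $u_2=\sigma$ a.e. At radii below $1$, quadratic growth is therefore equivalent to quadratic growth for the scalar problem
$$\text{minimize }\int_0^1c(\sigma(t))g(|u|)dt,\qquad\dot x=\sigma(t)u,\quad x(0)=x(1)=0.$$

The zero process of this problem is normal and satisfies (i), (ii) and every $(G_\kappa)$. Its profiles are $g$ and $Ng$, both of radius $1/\sqrt{12}$ by Theorem 2.2(c). By Theorem 2.2(a) and (b), its BMO radius is at most $1/\sqrt{12}$, with equality for piecewise constant $\sigma$. In particular, the two problems have the same radius.

Since $c(\sigma)g\ge g_N$, Theorem 2.1 gives $r_*(\sigma)\ge\operatorname{rad}g_N$. The corrector constructed at the end of Section 3 shows that $\operatorname{rad}g_N>0$.

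If $g_N$ satisfies $(W_r)$, then so does $g$, and hence $r<1$. Since $s^4-s^2\ge2(s-1)$ for $s\ge1$, relation (10) gives
$$0<\int_0^\infty g_N(s)e^{-s/r}ds\le2r^3-2Nr^2e^{-1/r}.$$
Thus $Ne^{-1/r}<1$, and $\operatorname{rad}g_N\le1/\log N$.

It remains to show that the lower bound is generically attained. For each pair of rationals $r'>\operatorname{rad}g_N$ and $\theta>0$, choose a needle $w$ satisfying (9) for $g_N$. On $[0,1]$, put $\sigma_w=1$ where $w\le1$ and $\sigma_w=-1$ elsewhere. Then $c(\sigma_w)g(w)=g_N(w)$.

Let $O_{w,q}$ be the set of $\sigma\in\Sigma$ for which some interval $[\tau,\tau+h]\subset[0,1]$ with $0<h<1/q$ satisfies
$$\int_0^1|\sigma(\tau+hb)-\sigma_w(b)|\,db<1/q.$$
This set is open. It is dense because any $\sigma$ can be redefined on a very short interval. By Baire's theorem, the intersection of all the sets $O_{w,q}$ is a dense $G_\delta$.

For $\sigma$ in this intersection and each chosen $w$, there are intervals $[\tau_q,\tau_q+h_q]$ with $h_q\to0$ such that
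$$\int_0^1c(\sigma(\tau_q+h_qb))\,g(w(b))\,db\to\int_0^1g_N(w)\,db<\theta\int_0^1w^2db.$$
Lemma 4.2 excludes quadratic growth at radius $r'$ with constant $\theta$. As $r'$ and $\theta$ were arbitrary, $r_*(\sigma)\le\operatorname{rad}g_N$. □

*Proof of Proposition 2.4.* For a bounded $w$ supported in $[0,1]$ and $0<\epsilon<1/2$, put
$$u_\epsilon(t)=w(t/\epsilon)-w(t/\epsilon-1).$$
The corresponding state $x_\epsilon$ is supported in $[0,2\epsilon]$. Moreover $\|x_\epsilon\|+\|u_\epsilon\|_1=O(\epsilon)$ and $[u_\epsilon]\le2[w]$.

(a) Let $\theta$ be the size of the neighbourhood of minimality. Let $v$ have variance $o^2>0$ on $J$. Rescale $\chi_J(v-v_J)$ in time so that $3J$ becomes $[0,1]$, and multiply it by a constant to obtain $w$ with $\|w\|_2=2$. By locality and invariance,
$$\mathcal N(u_\epsilon)\le2\mathcal N(w)\le4\sqrt3\,C_0\,\mathcal N(v)/o.$$
Since $\int w^4\ge16>\int w^2$, the cost of $u_\epsilon$ is negative. Letting $\epsilon\to0$, we find that the last bound is at least $\theta$. Hence $[v]\le4\sqrt3\,C_0\,\mathcal N(v)/\theta$.

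(b) Conditions (i), (ii) and (iii₀) hold with zero multipliers, because $L=u^2$ near $0$. Given $r>0$, let $\nu=e^{-s/r}ds$. Then
$$\int(s^2-h(s))\,d\nu^M\le2r^3-re^{-M/r}h(M),$$
which is negative for a suitable $M$. Lemma 4.1(b) gives a needle with $[w]<2r$ for which every $u_\epsilon$ has negative cost. Since $r$ is arbitrary, $r_*=0$.

(c) With zero multipliers, $F_{uu}(\tilde x_0)=0$, and $J''=2\int y^2$ is positive on $\mathcal Y\setminus\{0\}$. The only admissible process with $\|u\|_\infty<1$ is zero. The Weierstrass hypotheses of [11, Theorem 2.2] concern only uniformly close admissible processes, so they hold trivially.

Given $r>0$, apply Lemma 4.1(b) to $-(s-1)_+^3$ and the truncation of $e^{-s/r}ds$ at $M=2$. This gives a needle with $[w]<2r$ and $\int(w-1)_+^3dt>0$. For small $\epsilon$,
$$I(x_\epsilon,u_\epsilon)=I_1(x_\epsilon,u_\epsilon)=O(\epsilon^3)-2\epsilon\int(w-1)_+^3dt<0.$$
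These processes are admissible and have negative cost. Thus $r_*=0$. □

## 6. Conclusions

With a pointwise local Weierstrass hypothesis and at most exponential growth, the weak sufficiency theorem of [11] extends to BMO neighbourhoods. Neither assumption can be dropped, and no weaker local, scale invariant seminorm can be used.

For normal scalar problems without mixed constraints, with positive second variation and piecewise continuous excess, the conditions $(W_r)$ determine the radius up to the growth threshold $1/\kappa$. For measurable controls the instantaneous conditions remain necessary but are no longer sufficient. A variation can take its moderate values where they cost least and its large values where they gain most. In Theorem 2.3 this lowers the generic radius exactly to that of the lower envelope of the excess functions.

We have not determined the exact radius for general vector controls or for general mixed constraints. In those cases Theorem 2.1 supplies a lower bound.
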